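# Column Subset Selection as a Missing Mass Problem: Lower and Upper Sampling Dependent Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhang, Jin and Zhu (2015) bounded the spectral error of i.i.d. column sampling by a sum of two terms. One is governed by a quantity $c$ that compares the sampling probabilities with the rank-$k$ leverage scores, and the other by a quantity $q$ that compares them with the square roots of the scores. We study the best possible guarantee in these parameters. Suppose the rank is at most $k+r$, the relative error is $1+\epsilon\le 1.07$, the failure probability is $\delta\le 1/2$, and either $c\ge2$ or $q$ is unconstrained. Then the worst-case number of samples is

$$\Theta\Big(\min\Big\{\frac{ckr}{\epsilon},\ qk\sqrt{\frac r\epsilon},\ \frac{q^2k^2}{\epsilon}\Big\}+\min\Big\{\frac{ck}{\epsilon},\frac{qk}{\sqrt\epsilon}\Big\}\ln\frac1\delta+ck\ln k\Big).$$

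So the two quantities enter through a minimum. We also find the leading constant. For every $\epsilon>0$ and $c\ge1+1/k$, our lower and upper bounds have the same explicit leading term, except in a high-rank regime where these terms differ by a factor of at most $1+1/(k(c-1))$. Outside that regime, balancing $c$ against $q$ improves the leading term by at most 6% over the better of leverage and square-root leverage sampling. The main tool is an extension of the sharp missing mass inequality from coordinate spaces to arbitrary subspaces.

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, **column subset selection (CSS)** approximates $A$ by its projection $P_CA$ onto the span of a few of its columns $C$. We consider $\ell$ columns drawn independently from a distribution $p$. The goal is

$$\|A-P_CA\|_2\le(1+\epsilon)\|A-A_k\|_2,\tag{1}$$

where $A_k$ is a best rank-$k$ approximation.

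Let $\tau_1,\dots,\tau_n$ be the rank-$k$ **leverage scores** of $A$. Yang et al. (2015) measured a distribution by

$$c(p)=\max_{i:\tau_i>0}\frac{\tau_i}{kp_i},\qquad q(p)=\max_{i:\tau_i>0}\frac{\sqrt{\tau_i}}{kp_i}.$$

For $A$ of rank $\rho$, they proved (1) with probability $1-\delta-2ke^{-\ell/(8kc(p))}$ and

$$\epsilon=3\left[\sqrt{c(p)\frac{k(\rho+1-k)\ln(\rho/\delta)}{\ell}}+q(p)\frac{k\ln(\rho/\delta)}{\ell}\right].\tag{2}$$

The first quantity is minimized by $p_i\propto\tau_i$ (**L-sampling**), and the second by $p_i\propto\sqrt{\tau_i}$ (**sqL-sampling**). This led them to balance the two by constrained optimization.

We ask how far (2) can be improved using only the same information. Our contributions are the following.

(i) We construct matrices on which the error is governed by the *missing mass*, that is, the total leverage of the columns that were never drawn. They give a lower bound for every guarantee based on $c(p)$, $q(p)$ and the rank, when $c\ge1+1/k$ or $q$ is unconstrained.

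(ii) We show that these matrices are extremal to leading order, including the constant, apart from the high-rank gap described in the abstract. For example, for fixed $\delta$, $\epsilon\le0.07$ and $r=\rho-k\gg\ln^2(2k)$, L-sampling needs exactly $(1+o(1))kr/(e\gamma)$ samples in the worst case. Here $\gamma=1-(1+\epsilon)^{-2}$.

(iii) We show that $q(p)$ gives a guarantee on its own. It yields a sample size that grows like $\sqrt{r/\epsilon}$, and another that does not depend on the rank.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 proves them, and Section 6 lists what remains open.

## 2. Related Work

The closest work is Yang et al. (2015). For $\epsilon\le1$, their argument gives slightly more than (2) if its final simplification is omitted: $O((ckr/\epsilon+qk/\sqrt\epsilon)\ln(\rho/\delta))$ samples suffice. This is still a sum, and it is at least linear in $r$ for every distribution. Saibaba and Międlar (2023) treat leverage sampling within a general class of sketches with independent columns. Their bound for this case involves the smallest sampling probability, and its error factor does not approach one.

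For lower bounds, Deshpande and Rademacher (2010) and Boutsidis, Drineas and Magdon-Ismail (2011) used matrices whose Gram matrix is a multiple of the identity plus a large rank-one term. On such matrices any $\ell$ columns lose a factor of about $\sqrt{n/\ell}$. Our examples are weighted versions of theirs, tuned to the sampling distribution. Two-level spectra also appear in the sharp analysis of sketching by Epperly and Webber (2026).

Papailiopoulos, Kyrillidis and Boutsidis (2014) showed that the squared error factor is at most $1/(1-\gamma)$ if the unselected columns have total leverage below $\gamma$. Lemma 1 is a rank-sensitive form of this fact. Its proof follows the structural bounds of Halko, Martinsson and Tropp (2011) and Boutsidis et al. (2011).

Berend and Kontorovich (2012) proved that $\ell$ draws from a distribution on $d$ points leave expected missing mass at most $e^{-\ell/d}$ if $\ell\le d$, and at most $d/(e\ell)$ otherwise. Theorem 3 extends the Poissonized form of this inequality to every $d$-dimensional subspace, with the same constants. Leave-one-out arguments, such as that of Cohen et al. (2015), give bounds of order $d/\ell$ but not these constants. Our proof follows a residual through successive rank-one updates, as do Chen, Epperly, Tropp and Webber (2022) for randomly pivoted Cholesky. We couple that residual with a maximum-weight matroid base, using the greedy algorithm (Edmonds, 1971).

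## 3. Preliminaries

Let $V\in\mathbb R^{n\times k}$ hold the top $k$ right singular vectors of $A$. Its rows are $v_i$, and $\tau_i=\|v_i\|^2\le1$. Write $\sigma_{k+1}=\|A-A_k\|_2$.

Since $c(p)\le q(p)$, we fix parameters $1\le c\le q\le\infty$ with $c$ finite, and an integer $r\ge1$. Put

$$K=ck,\qquad Q=qk,\qquad \phi(y)=\min\{Ky,\,Q^2y^2\}.$$

When $q=\infty$, every term containing $Q$ is omitted. A pair $(A,p)$ is **admissible** if $k<\operatorname{rank}A\le k+r$, $c(p)\le c$ and $q(p)\le q$. The last two conditions say that $\tau_i\le\phi(p_i)$ for all $i$.

Fix $\epsilon>0$ and $0<\delta\le1/2$. Let $\ell^*$ be the least $\ell$ such that (1) holds with probability at least $1-\delta$ for every admissible pair. Define

$$\gamma=1-(1+\epsilon)^{-2},\qquad T=\min\{K/\gamma,\ Q/\sqrt\gamma\}\ \ge K.$$

Then $\phi(1/K)=1$ and $\phi(1/T)=\gamma$. We will also use

$$t\phi(y)\le\phi(ty)\quad(t\ge1),\qquad\qquad w\le\phi(y)\ \Longrightarrow\ Ty\ge\min\{w/\gamma,1\}.\tag{3}$$

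For a subspace $F\subseteq\mathbb R^n$ and $S\subseteq[n]$, let $F_S=\{f\in F:f_i=0\text{ for all }i\in S\}$. Let $P_F$ be the orthogonal projector onto $F$.

A random set has **rates** $\lambda_i$ if it contains each $i$ independently with probability $1-e^{-\lambda_i}$. Rates add under independent unions. A **batch of size $\Lambda$** consists of a Poisson$(\Lambda)$ number of draws from $p$. The set it produces has rates $\Lambda p_i$.

## 4. Main Result

For $0<\zeta\le1$, define

$$\ell_0(\zeta)=\max_{0<\lambda\le\ln(1/\gamma)}\ \lambda\cdot\min\left\{\frac{Kr}{\gamma e^{\lambda}},\ \ Q\sqrt{\frac{r}{\gamma e^{\lambda}}},\ \ \frac{\zeta Q^2}{\gamma e^{\lambda}}\right\}.\tag{4}$$

Let $\zeta_-=1-k/K$ and $\zeta_+=1-(k-1)/K$. When $q=\infty$, the argument $\zeta$ plays no role.

**Theorem 1 (lower bound).** *Suppose $c\ge1+1/k$ or $q=\infty$, and write $\ell_0=\ell_0(\zeta_-)$. Let $\eta\in(0,1)$ satisfy $\eta^2\ell_0>440T$. There is an admissible pair for which, whenever $\ell\le(1-\eta)\ell_0$, inequality (1) has probability at most $440T/(\eta^2\ell_0)$. If $c=q$ and $k\ge2$, the pair can be chosen so that $p$ is sqL-sampling and $\sum_i\sqrt{\tau_i}=Q$.*

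*Under the same assumption on $c$ and $q$,*

$$\ell^*\ge\max\Big\{\ell_0-30\sqrt{T\ell_0},\ \ (T-1)\ln\frac1\delta,\ \ (K-1)\ln\frac{k-1}2\Big\},$$

*where the last entry is omitted if $k=1$.*

**Theorem 2 (upper bound).** *There is an absolute constant $C_0$ such that the following hold for all $\eta\in(0,1]$.*

*(a) For every $\epsilon>0$,*

$$\ell^*\le(1+\eta)\,\ell_0(\zeta_+)+C_0\eta^{-3}\,T\,[\,k\ln(2+\epsilon)+\ln(1/\delta)\,].$$

*(b) If $\gamma\le e^{-2}$, in particular if $\epsilon\le0.07$, then*

$$\ell^*\le(1+\eta)\,\ell_0(1)+C_0\eta^{-2}\,[\,T\ln(1/\delta)+K\ln k\,].$$

**Remark:** If $q=\infty$ or $r\le\zeta_-^2Q^2$, the third entry of (4) can be dropped, so the leading terms of the two theorems coincide. Otherwise

$$\frac{\ell_0(\zeta_+)}{\ell_0(\zeta_-)}\le\frac{\zeta_+}{\zeta_-}=1+\frac1{k(c-1)}.$$

Taking $\lambda=\min\{1,\ln(1/\gamma)\}$ in (4) gives

$$\ell_0(\zeta)\ge\frac{T}{e}\,\min\{1,\ln(1/\gamma)\}\,\min\{\sqrt r,\ \zeta Q/\sqrt\gamma\}.\tag{5}$$

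Hence, for fixed $k,\epsilon,\delta$, the remainders are negligible as $r,q\to\infty$.

### 4.1 The roles of the two quantities

**Corollary 1.** *If $\epsilon\le0.07$, and $c\ge2$ or $q=\infty$, then with absolute implied constants*

$$\ell^*=\Theta\big(\min\{Kr/\epsilon,\ Q\sqrt{r/\epsilon},\ Q^2/\epsilon\}+T\ln(1/\delta)+K\ln k\big).$$

*Proof.* Here $\gamma=\Theta(\epsilon)$ and $T\ge e$. Both $\ell_0(\zeta_-)$ and $\ell_0(1)$ have the order of the displayed minimum. Apply Theorems 1 and 2(b). The second entry in Theorem 1 covers the first term when $\ell_0\le3600T$, and it covers the last term when $k\le4$. ∎

**Corollary 2.** *Fix $\delta$, let $\epsilon\le0.07$, and let $r/\ln^2(2k)\to\infty$. Over matrices of rank at most $k+r$, the worst-case sample size is $1+o(1)$ times the value in the table. For sqL-sampling we take $k\ge2$ and matrices with $\sum_i\sqrt{\tau_i}=Q$.*

| Distribution | Condition | Sample size |
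|---|---|---|
| L-sampling | none | $kr/(e\gamma)$ |
| sqL-sampling | $Q-k\ge\max\{1,e\sqrt{\gamma r}\}$ | $(2/e)\,Q\sqrt{r/\gamma}$ |
| sqL-sampling | $Q\le\sqrt{e\gamma r}$ and $Q/k\to\infty$ | $Q^2/(e\gamma)$ |

*Proof.* L-sampling is the case $c=1$, $q=\infty$. The sqL pairs are admissible with $c=q=Q/k$. In the three rows, (4) is attained by its first, second and third entry, at $\lambda=1,2,1$ respectively. In each row $T+K\ln k=o(\ell_0)$, and in the last row $\zeta_-\to1$. Let $\eta\to0$ slowly in Theorems 1 and 2(b). ∎

Theorem 2(a) covers larger errors. For fixed $\gamma\ge1/e$ and $r/k\to\infty$, L-sampling needs $(1+o(1))\,kr\ln(1/\gamma)$ samples in the worst case.

### 4.2 Limits of optimizing the error bound

Let $\ell_c$ be the value of (4) when only its first entry is kept, and $\ell_q$ the value when only its second entry is kept.

**Corollary 3.** *If $r\le\zeta_-^2Q^2$, then $0.94\min\{\ell_c,\ell_q\}\le\ell_0(\zeta_-)\le\min\{\ell_c,\ell_q\}$.*

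*Proof.* The third entry can be dropped. At $\lambda=\min\{\ln4,\ln(1/\gamma)\}$, each of $\lambda e^{-\lambda}$ and $\lambda e^{-\lambda/2}$ is at least $(e\ln4)/4>0.94$ times its maximum on $(0,\ln(1/\gamma)]$. ∎

For a given matrix, L-sampling minimizes $\ell_c$ and sqL-sampling minimizes $\ell_q$. So in this range, with $c\ge1+1/k$, no guarantee based on $(c,q)$ has a leading term more than 6% below the better of these two guarantees. This concerns worst-case guarantees. An intermediate distribution may still do better on a particular matrix.

### 4.3 Subsequent applications

**Rank-$k$ approximation.** Lemma 1 constructs an approximation of rank at most $k$ in the span of $C$. Both theorems therefore hold with $P_CA$ replaced by the best such approximation.

**Nyström approximation.** The Nyström residual of $A^\top A$ on the sampled indices is $A^\top(I-P_C)A$. Both theorems therefore apply to positive semidefinite matrices, with spectral error factor $1/(1-\gamma)$.

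## 5. Analysis

We first reduce the error to a projection.

**Lemma 1.** *Let $F$ be the row space of $A$, and let $S$ be the set of selected indices. If $\|P_{F_S}V\|_2^2\le\gamma$, then some matrix of rank at most $k$ with columns in the span of $C$ is within $(1+\epsilon)\sigma_{k+1}$ of $A$. In particular, (1) holds.*

*Proof.* The orthogonal complement of $F_S$ in $F$ is spanned by the vectors $P_Fe_i$, $i\in S$. It contains the columns of $Y=V-P_{F_S}V$. Since $AP_F=A$, the columns of $AY$ lie in the span of $C$.

Put $H=Y^\top Y=V^\top Y$, so that $(1-\gamma)I\preceq H\preceq I$, and put $Z=YH^{-1}$. Then $V^\top Z=I$ and $(Z-V)^\top(Z-V)=H^{-1}-I$. With $E=A-A_k$ we have $EV=0$ and

$$A-AZV^\top=E-E(Z-V)V^\top.$$

The two terms have orthogonal row spaces. The squared norm is therefore at most $\sigma_{k+1}^2(1+\|H^{-1}-I\|_2)\le\sigma_{k+1}^2/(1-\gamma)$. ∎

The central step is the following inequality.

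**Theorem 3 (missing mass in a subspace).** *Let $F\subseteq\mathbb R^n$ be any subspace. Let $X$ be a matrix with rows $x_1,\dots,x_n$, and put $w_i=\|x_i\|^2$. Suppose $\lambda_i,u_i,\nu\ge0$ satisfy*

$$t\,w_i\,(e^{-t\lambda_i}-u_i)\le\nu\qquad\text{for all }i\text{ and all }t\ge1.\tag{6}$$

*Put $M=\sum_iu_iw_i+\nu\dim F$.*

*(a) If $S$ has rates $\lambda_i$, then $\mathbb E\|P_{F_S}X\|_F^2\le M$.*

*(b) Let $\beta,\eta\in(0,1]$ and $\vartheta>0$, and suppose that $u_i\ge1-\beta$ for all $i$. If $S$ has rates at least $\lambda_i+2\vartheta\beta w_i/\eta$, then*

$$\mathbb E\exp\big(\vartheta e^{-\eta\beta}\|P_{F_S}X\|_F^2\big)\le e^{\vartheta M}.$$

**Remark:** Let $x$ be a unit vector, $\lambda_i=\ell x_i^2$, $d=\dim F$ and $\theta=\min\{1,\ell/d\}$. Condition (6) holds with $u_i=(1-\theta)e^{-\theta}$ and $\nu=\theta^2e^{-\theta}/\ell$. Thus $\mathbb E\|P_{F_S}x\|^2$ is at most $e^{-\ell/d}$ for $\ell\le d$, and at most $d/(e\ell)$ otherwise. When $F=\mathbb R^n$, this quantity is the expected missing mass.

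### 5.1 Bounding $\|P_{F_S}X\|_F$

We prove Theorem 3. Part (a) follows from part (b) with $\beta=1$: apply Jensen's inequality, let $\vartheta\to0$, and then let $\eta\to0$.

To prove (b), note that enlarging $S$ can only decrease $\|P_{F_S}X\|_F$. We make three reductions, each of which preserves (6).

- If $u_i>1$ or $w_i=0$, replace $u_i$ by $1$.
- By taking a limit, assume that all $u_i>0$.
- Lower $\lambda_i$ if necessary so that $e^{-\lambda_i}\ge u_i$.

If now $u_i<1$, then (6) forces $\lambda_i>0$.

**Step 1: parameters.** We define $\theta_i,\kappa_i,\alpha_i$ in two cases.

- *Case 1:* $(1-\lambda_i)e^{-\lambda_i}\le u_i$. Put $\theta_i=1-u_ie^{\lambda_i}\in[0,\lambda_i]$, $\kappa_i=1$ and $\alpha_i=e^{\theta_i-\lambda_i}$.
- *Case 2:* otherwise. Let $\theta_i\in(\lambda_i,1)$ solve $(1-\theta_i)e^{-\theta_i}=u_i$. Put $\kappa_i=\lambda_i/\theta_i$ and $\alpha_i=1$.

Let $D_i=w_i\theta_ie^{-\theta_i}/\kappa_i$. In both cases $\theta_i\le1-u_i\le\beta$, $\theta_i<1$ and $u_i\le\alpha_i\le1$. Moreover,

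$$\ln(1/\alpha_i)+\kappa_i\theta_i=\lambda_i,\qquad\alpha_i(1-\theta_i)e^{-\theta_i}=u_i,\qquad\alpha_iD_i\le\nu.\tag{7}$$

The last inequality is (6) at $t=1/\kappa_i$.

**Step 2: a weighted dimension.** Order the indices so that $D_1\ge\dots\ge D_n$. Call $B\subseteq[n]$ a *base* of a subspace $U$ if the restriction map $U\to\mathbb R^B$ is bijective. Let $\omega(U)$ be the maximum of $\sum_{i\in B}D_i$ over all bases.

The maximum is attained by the greedy base $B(U)$. It contains $i$ exactly when coordinate $i$, viewed as a functional on $U$, is not a linear combination of the earlier coordinates. We use three facts.

(M1) $B(U_S)\subseteq B(U)\setminus S$. Indeed, linear relations persist on a subspace, and the coordinates in $S$ vanish on $U_S$.

(M2) If coordinate $i$ does not vanish on $U$, then $\omega(U)\ge\omega(U_{\{i\}})+D_i$. Indeed, adding $i$ to a base of $U_{\{i\}}$ gives a base of $U$.

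(M3) Let $h_i$ be the diagonal entries of the orthogonal projector onto a positive diagonal rescaling of $U$. Then $\sum_iD_ih_i\le\omega(U)$. Indeed, $\sum_{i\le j}h_i$ is at most the rank of the first $j$ coordinates on $U$, which equals $|B(U)\cap[j]|$. Now sum by parts.

**Step 3: a potential.** For $s\in[0,1]$, define $b_i=b_i(s)\in[0,\theta_i]$ by $b_ie^{-b_i}=s\theta_ie^{-\theta_i}$. Since $\theta_i<1$, this function is smooth and nondecreasing. Writing $\dot b_i$ for its derivative,

$$sD_i=\frac{w_i}{\kappa_i}b_ie^{-b_i},\qquad D_i=\frac{w_i}{\kappa_i}(1-b_i)e^{-b_i}\,\dot b_i.\tag{8}$$

Put $z_i=e^{b_i+\eta(\beta-b_i)}\ge e^{b_i}$ and $m_i=(1-b_i)z_i$. Define

$$\Psi(s,U)=\max_f\sum_i\big[2(1-b_i)\langle x_i,f_i\rangle-m_i\|f_i\|^2\big]+s\,\omega(U).$$

The maximum is over matrices $f$ of the same shape as $X$, with rows $f_i$ and with all columns in $U$. At $s=0$,

$$\Psi(0,U)=e^{-\eta\beta}\|P_UX\|_F^2.$$

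Let $R$ be a basis matrix of $U$, and let $N=R(R^\top\operatorname{diag}(m)R)^{-1}R^\top$. With $Y=\operatorname{diag}(1-b)X$, the maximizer is $f=NY$ and the maximum is $\operatorname{tr}Y^\top NY$. The numbers $h_i=m_iN_{ii}$ are as in (M3). If $h_i=0$, then $f_i=0$ and $U_{\{i\}}=U$.

If $h_i>0$, passing from $U$ to $U_{\{i\}}$ replaces $N$ by $N-Ne_ie_i^\top N/N_{ii}$. Together with (M2), this gives

$$\Psi(s,U)-\Psi(s,U_{\{i\}})\ \ge\ J_i:=\frac{m_i\|f_i\|^2}{h_i}+sD_i.\tag{9}$$

Next we differentiate in $s$. We have $dm_i/db_i=-z_i(b_i+\eta(1-b_i))$. Differentiating at the maximizer, and using (M3) and (8), we obtain

$$-\partial_s\Psi(s,U)\le\sum_{i:h_i>0}\dot b_i\,\Delta_i,\tag{10}$$

where

$$\Delta_i=2\langle x_i,f_i\rangle-z_i\big(b_i+\eta(1-b_i)\big)\|f_i\|^2-\frac{w_ih_i}{\kappa_i}(1-b_i)e^{-b_i}.$$

We bound $\Delta_i$ in two ways. Two applications of the AM–GM inequality give

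$$2\langle x_i,f_i\rangle\le b_i\Big[z_i\|f_i\|^2+\frac{w_i}{z_i}\Big]+(1-b_i)\Big[\frac{\kappa_iz_i\|f_i\|^2}{h_i}+\frac{w_ih_i}{\kappa_iz_i}\Big].$$

Since $1/z_i\le e^{-b_i}$, it follows from (8) that $\Delta_i\le\kappa_iJ_i$. Also,

$$\Delta_i\le2\langle x_i,f_i\rangle-\eta\|f_i\|^2\le w_i/\eta.$$

Average these two bounds with weights proportional to $1$ and $\vartheta J_i$. With $\mu_i=\kappa_i+\vartheta w_i/\eta$, the result is

$$\vartheta\Delta_i\le\mu_i\,\frac{\vartheta J_i}{1+\vartheta J_i}\le\mu_i\,(1-e^{-\vartheta J_i}).\tag{11}$$

**Step 4: interpolation.** Let $S(s)$ have rates

$$\ln(1/\alpha_i)+\vartheta\beta w_i+\mu_i(\theta_i-b_i(s)),$$

and put $\Phi(s)=\mathbb E\exp(\vartheta\Psi(s,F_{S(s)}))$. This is a finite sum of smooth functions.

For any set function $\Xi$, the derivative of $\mathbb E\,\Xi(S)$ with respect to the $i$th rate is $\mathbb E[\Xi(S\cup\{i\})-\Xi(S)]$. Hence (9)–(11) give

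$$\Phi'(s)\ge\mathbb E\Big[e^{\vartheta\Psi}\sum_{i:h_i>0}\dot b_i\big(\mu_i(1-e^{-\vartheta J_i})-\vartheta\Delta_i\big)\Big]\ge0.$$

By (7), the rates of $S(0)$ are at most $\lambda_i+2\vartheta\beta w_i/\eta$. So the expectation in part (b) is at most $\Phi(0)$, and therefore at most $\Phi(1)$.

**Step 5: the endpoint.** Maximize over each row $f_i$ with $i\notin S(1)$ separately, and use (M1). This gives

$$\Psi(1,F_{S(1)})\le\sum_{i\notin S(1)}y_i,\qquad y_i=w_i(1-\theta_i)e^{-\theta_i}+D_i\mathbf 1_{i\in B(F)}.$$

We claim that $\mathbb E\exp(\vartheta y_i\mathbf 1_{i\notin S(1)})\le e^{\vartheta\alpha_iy_i}$. In Case 2 this is clear, since $\alpha_i=1$.

In Case 1 we have $y_i\le w_i$ and $1-\alpha_i\le\beta$. Writing $a=\vartheta y_i$, we get $\Pr[i\notin S(1)]\le\alpha_ie^{-(1-\alpha_i)a}$. The expectation is therefore at most

$$1+e^{\alpha_ia}\alpha_i(1-e^{-a})\le1+e^{\alpha_ia}(1-e^{-\alpha_ia})=e^{\alpha_ia},$$

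by concavity of $1-e^{-a}$. This proves the claim.

Independence and (7) now give $\Phi(1)\le\exp(\vartheta\sum_i\alpha_iy_i)\le e^{\vartheta M}$. ∎

### 5.2 The scalar extremal problem

For $y>0$ and real $\ell>0$, put

$$W(y)=\min\{1,\ Kry,\ Q^2ry^2,\ \zeta Q^2y\},\qquad G(\ell)=\max_{y>0}e^{-\ell y}W(y).$$

The function $G$ decreases continuously and strictly from $1$ to $0$. Substituting $\lambda=\ell y$ shows that $G(\ell)\ge\gamma$ exactly when $\ell\le\ell_0(\zeta)$. Thus $G(\ell_0(\zeta))=\gamma$.

**Lemma 2.** *Let $g=G(\ell)$ be attained at $y_*$. Put $\lambda_*=\ell y_*$ and $\beta=\min\{1,2\ln(1/g)\}$. There are $a_0,\dots,a_3\ge0$ with sum $1$ such that*

$$e^{-\ell y}\le g\Big[a_0+\frac{a_1}{Kry}+\frac{a_2}{Q^2ry^2}+\frac{a_3}{\zeta Q^2y}\Big]\qquad\text{for all }y>0.\tag{12}$$

*Moreover, $\beta/2\le\lambda_*\le2$ and $ga_0\ge1-\beta$. If $g\le e^{-2}$, then $a_0=0$.*

*Proof.* The function $-\ell y+\ln W(y)$ is concave. Optimality of $y_*$ gives convex weights $a_j$, supported on the entries that attain $W(y_*)$, with $\lambda_*=a_1+2a_2+a_3$.

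Put $t=y/y_*$. By the weighted AM–GM inequality, the right side of (12) satisfies

$$e^{-\lambda_*}(a_0+a_1t^{-1}+a_2t^{-2}+a_3t^{-1})\ge e^{-\lambda_*}t^{-\lambda_*}\ge e^{-\lambda_*t}=e^{-\ell y}.$$

Next, $1-a_0\le\lambda_*\le2(1-a_0)$. If $a_0=0$, then $\lambda_*\ge1$, so $g\le1/e$ and $\beta=1$. If $a_0>0$, then $W(y_*)=1$, so $g=e^{-\lambda_*}>e^{-2}$ and $\beta=\min\{1,2\lambda_*\}$. In this case $1-ga_0\le(1-a_0)+(1-g)\le2\lambda_*$. The remaining claims follow in both cases. ∎

### 5.3 Bounding $\ell^*$ from above

We prove Theorem 2. Let $(A,p)$ be admissible, with row space $F$. Take $\zeta=\zeta_+$ for part (a) and $\zeta=1$ for part (b). Write $\ell_0=\ell_0(\zeta)$ and $L_0=\ln(4/\delta)$. We use three independent batches.

**First batch: reducing the dimension to $r$.** Let index $i$ arrive in continuous time at rate $Kp_i\ge\tau_i$. Suppose the span of the $v_i$ seen so far has codimension $d$ in $\mathbb R^k$, and let $\Pi$ project onto its orthogonal complement. The codimension then drops at rate at least $\sum_i\|\Pi v_i\|^2=d$. Its expectation at time $t$ is therefore at most $ke^{-t}$.

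So, except with probability $\delta/4$, a batch $S_1$ of size $K(\ln k+L_0)$ spans $\mathbb R^k$. In that case $\dim F_{S_1}\le r$.

**Second batch: removing the heavy columns.** Call $i$ heavy if $\tau_i>\gamma$. Every heavy index has $p_i\ge1/T$ by (3). On $F_{S_1}$, all heavy coordinates are linear combinations of at most $n_0=\min\{r,k/\gamma\}$ of them. A batch $S_2$ of size $T(\ln n_0+L_0)$ contains all of these, except with probability $\delta/4$.

To bound this size, we use (5) and $\ln(ey)\le\eta y+\ln(1/\eta)$. In part (b), $Q\ge k$ gives $\sqrt{n_0}\le e\ell_0/T$, so

$$T\ln n_0\le2\eta\ell_0+2T\ln(1/\eta).$$

In part (a), the same bound holds with $T(1+\ln k)$ added. Indeed, if $\gamma>1/e$ then $n_0\le ek$. Otherwise $\zeta_+Q\ge1$ and (5) give $\sqrt{n_0/k}\le e\ell_0/T$.

Condition on the success of both batches. The subspace $F'=F_{S_1\cup S_2}$ has dimension at most $r$ and vanishes on the heavy coordinates. Let $\widetilde V$ be $V$ with its heavy rows set to zero. Then $P_{F'_S}V=P_{F'_S}\widetilde V$ for every $S$.

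**Third batch: applying Theorem 3.** Apply Lemma 2 at $\ell'=(1+\eta)\ell_0$, and put $\xi=\eta\beta/12$. Evaluating the objective for $G(\ell_0)$ at $y_*$ gives

$$\gamma\ge g\,e^{\lambda_*\eta/(1+\eta)}\ge g\,e^{3\xi}.\tag{13}$$

In part (b), take $X=\widetilde V$. In part (a), take $X=\widetilde Va$ for a fixed unit vector $a$. In both cases $w_i\le\min\{\tau_i,\gamma\}$. Set

$$\lambda_i=\ell'p_i,\qquad u_i=g\Big(a_0+\frac{a_3p_i}{\zeta\tau_i}\Big),\qquad\nu=\frac{g(a_1+a_2)}r,$$

with $u_i=1$ when $\tau_i=0$. Then $u_i\ge1-\beta$.

For $t\ge1$ and $\tau_i>0$, multiply (12) at $y=tp_i$ by $t\tau_i$ and use $\tau_i\le\phi(p_i)$. This gives $t\tau_i(e^{-t\lambda_i}-u_i)\le\nu$. Since $w_i\le\tau_i$ and $\nu\ge0$, condition (6) holds.

We next check that $M\le g$. The following sums are over indices with $\tau_i>0$. In part (b) we have $g\le e^{-2}$, so $a_0=0$, and $\sum_ip_iw_i/\tau_i\le1=\zeta$. In part (a) we have $\sum_iw_i\le1$ and

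$$\sum_i\frac{p_iw_i}{\tau_i}\le1-\sum_i\frac{p_i}{\tau_i}(\tau_i-w_i)\le1-\frac{k-1}K=\zeta.$$

In both cases $M\le g(a_0+a_3)+\nu r=g$.

For $L>0$, let the third batch $S$ have size $\ell'+576\eta^{-2}TL$. Apply Theorem 3(b) to $F'$, with $\eta/12$ in place of $\eta$ and with $\vartheta=2L/(\gamma\xi)$. The additional rate it requires is $576\eta^{-2}Lw_i/\gamma$, which is at most $576\eta^{-2}TLp_i$ by (3). Markov's inequality and (13) give

$$\Pr\big[\|P_{F'_S}X\|_F^2>\gamma e^{-\xi}\big]\le\exp\big(-\vartheta\gamma(e^{-2\xi}-e^{-3\xi})\big)\le e^{-L},\tag{14}$$

because $e^{-2\xi}-e^{-3\xi}\ge\xi/2$ for $\xi\le1/12$.

In part (b), take $L=L_0$. Then $\|P_{F'_S}V\|_2^2\le\gamma$, except with probability $\delta/4$.

In part (a), apply (14) to every point of a $(\xi/4)$-net of the unit sphere with at most $(12/\xi)^k$ points. Since $\beta\ge1-g\ge(1+\epsilon)^{-2}$, we may take

$$L=L_0+k\ln\big(144(1+\epsilon)^2/\eta\big).$$

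Except with probability $\delta/4$, we obtain $\|P_{F'_S}V\|_2^2\le\gamma e^{-\xi}(1-\xi/4)^{-2}\le\gamma$.

**Returning to a fixed sample size.** Let $\Lambda$ be the total size of the three batches. By the Chernoff bound, a Poisson$(\Lambda)$ variable exceeds $(1+\eta)\Lambda+L_0/\eta$ with probability at most $\delta/4$. Additional draws only shrink $F_S$. By Lemma 1,

$$\ell^*\le\lceil(1+\eta)\Lambda+L_0/\eta\rceil.$$

The coefficient of $\ell_0$ here is at most $(1+\eta)(1+3\eta)\le1+7\eta$. The other terms have the orders stated in Theorem 2. Replacing $\eta$ by $\eta/7$ completes the proof. ∎

### 5.4 Bounding $\ell^*$ from below

We prove Theorem 1.

**The matrices.** For an integer $1\le N\le r$ and a number $0<W\le1$, put $w=W/N$ and

$$x=(\sqrt{1-W},\sqrt w,\dots,\sqrt w)\in\mathbb R^{N+1},\qquad A=\begin{pmatrix}RI_{k-1}&0\\0&I_{N+1}+(R-1)xx^\top\end{pmatrix},$$

where $R>1+\epsilon$ is large. This matrix has rank $k+N$ and $\sigma_{k+1}=1$. It has $k-1$ *diagonal* columns of leverage $1$, one column of leverage $1-W$, and $N$ *small* columns of leverage $w$.

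Give probability $1/K$ to each diagonal column and $\pi=\phi^{-1}(w)$ to each small column. Give all remaining probability to the column of leverage $1-W$. The pair is admissible in either of two cases.

- If $N\pi\le\zeta_-$, the remaining probability is at least $1/K$, and $\phi(1/K)=1$.
- If $q=\infty$, then $N\pi=W/K$, and the remaining probability is at least $(1-W)/K$.

Let $y$ be the restriction of $x$ to the small columns that were not drawn, padded with zeros. Its squared norm $\mu$ is their missing mass. Since $A$ is symmetric, $z=A^{-1}y$ is orthogonal to every drawn column. Also $z^\top A=y^\top$ and $\|z\|^2=\mu-(1-R^{-2})\mu^2$. For $\mu>0$ it follows that

$$\|A-P_CA\|_2^2\ge\frac1{1-(1-R^{-2})\mu}.$$

The variable $\mu$ takes finitely many values. We may therefore fix $R$ so large that (1) fails whenever $\mu>\gamma$.

**The leading term.** Apply Lemma 2 at $\ell_0$ with $\zeta=\zeta_-$, and take $W=W(y_*)=\gamma e^{\lambda_*}$. Put $N_0=\min\{r,\zeta_-/y_*\}$, or $N_0=r$ if $q=\infty$.

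We have $W/N_0\le\phi(y_*)$. If $N_0=r$, this follows from the definition of $W(y_*)$. Otherwise it follows from $W\le\zeta_-Q^2y_*$ and $W\le1\le K\zeta_-$.

Since $Ty_*=T\lambda_*/\ell_0<1$ and $W\ge\gamma$, inequality (3) gives $Ty_*\ge1/N_0$. Hence

$$N_0\lambda_*\ge\ell_0/T,\qquad N_0\ge220/\eta^2.$$

Take $N=\lfloor N_0\rfloor$. By (3), $\pi\le(N_0/N)y_*$, so the pair is admissible.

We have $\pi\le(1+1/N)y_*$ and $\pi\le1/N$. For $\ell\le(1-\eta)\ell_0$, therefore,

$$-\ln(1-\pi)^\ell\le\frac{\ell\pi}{1-\pi}\le(1-\eta)\lambda_*\frac{N+1}{N-1}\le(1-\eta/2)\lambda_*.$$

Let $Z$ be the number of distinct small columns drawn. Success requires $W(1-Z/N)\le\gamma$, that is, $Z\ge N(1-e^{-\lambda_*})$. By the last display, this threshold exceeds $\mathbb EZ$ by at least $Ne^{-\lambda_*}\eta\lambda_*/2$.

The indicators in $Z$ are negatively correlated, so $\operatorname{Var}Z\le\mathbb EZ\le N\lambda_*$. Chebyshev's inequality, with $\lambda_*\le2$ and $N\ge N_0/2$, bounds the success probability by

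$$\frac{4e^{2\lambda_*}}{\eta^2N\lambda_*}\le\frac{8e^4\,T}{\eta^2\ell_0}\le\frac{440\,T}{\eta^2\ell_0}.$$

Choosing $\eta=30\sqrt{T/\ell_0}$ gives $\ell^*\ge\ell_0-30\sqrt{T\ell_0}$. If this $\eta$ is at least $1$, that bound is trivial.

**Realization by sqL-sampling.** Suppose $c=q$ and $k\ge2$. Then $\pi=\sqrt w/Q$, and admissibility gives $\sum_i\sqrt{\tau_i}\le Q$.

Replace the diagonal column $Re_1$ by columns $t_jRe_1$, where $t_j\ge0$ and $\sum_jt_j^2=1$. This preserves the nonzero singular values, the other leverage scores and the lower bound on the error. The new columns have leverage $t_j^2$, and $\sum_jt_j$ can take any value that is at least $1$. Choose it so that $\sum_i\sqrt{\tau_i}=Q$. Then sqL-sampling gives each small column probability $\pi$, and the preceding argument applies unchanged.

**The other two terms.** Take $N=1$ and let $W$ decrease to $\gamma$. The pair is admissible, because $\pi\le1/K\le\zeta_-$ when $q$ is finite. Failure has probability at least $(1-\pi)^\ell$, and $\pi\to1/T$. Hence $\ell^*\ge(T-1)\ln(1/\delta)$.

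Finally, missing a diagonal column gives error at least $R$. The number $Z'$ of missed diagonal columns satisfies

$$\mathbb EZ'\ge(k-1)e^{-\ell/(K-1)},\qquad\operatorname{Var}Z'\le\mathbb EZ'.$$

Thus $\Pr[Z'=0]\le1/\mathbb EZ'$. Success with probability at least $1/2$ requires $\ell\ge(K-1)\ln((k-1)/2)$, which is the usual coupon collector bound. ∎

## 6. Discussions and Open Problems

The term containing $q(p)$ in (2) bounds the largest summand in one particular reweighting of the sample. The projection $P_C$ does not depend on weights, and L-sampling achieves its guarantee with no bound on $q(p)$ at all. The actual role of $q$ is to limit leverage: a column of probability about $1/\ell$, which has a constant chance of being missed, can carry leverage only about $Q^2/\ell^2$.

Three gaps remain.

1. For $\gamma>e^{-2}$, the remainder in Theorem 2(a) has a factor $k$ that comes from the net. For very large $\epsilon$, bound (2) can therefore still be smaller. We do not know whether this factor can be replaced by $\ln k$ while keeping the leading constant.
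2. When the third entry of (4) is active, $\zeta_-$ and $\zeta_+$ differ by $1/K$.
3. Theorem 1 does not cover $c<1+1/k$ with finite $q$.

We have not addressed the Frobenius norm and least squares questions raised by Yang et al. (2015).

## 7. Conclusions

Within the stated parameter ranges, the worst case of i.i.d. column sampling in the spectral norm is a missing mass problem. Its sample size depends on the two sampling quantities through a minimum. An extension of the missing mass inequality to subspaces shows that our examples are extremal to leading order, up to the stated gap in the high-rank regime.
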